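# RATIONAL ORTHOGRAPHIC RETRACTIONS AND JORDAN STRUCTURES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The orthographic retraction takes a tangent step and returns to the submanifold along the normal space at the starting point. On fixed-rank matrices it is a rational map, given by a Schur complement. We ask where else this happens. For connected $C^2$ hypersurfaces the answer is complete: up to rigid motions and Euclidean factors, they are the open pieces of the regular determinantal hypersurfaces of an explicit list of simple real Jordan algebras, including two exceptional ones in dimension 27. In arbitrary codimension, we show that constraints of degree at most two are linear along all normal spaces exactly when they describe the null cone of a Jordan triple system of symmetric matrices. For independent homogeneous quadratic constraints satisfying a large-rank condition, these are the only ones with a rational orthographic retraction. We also give a rational formula on every fixed-rank tree tensor manifold. A classification of all submanifolds of higher codimension is not obtained.

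**Key words.** orthographic retraction, matrix manifold, Schur complement, Jordan algebra, Jordan triple system, dual variety, tree tensor network

**AMS subject classifications.** 65K05, 17C20, 14N05, 53A07, 15A69

## 1. Introduction

An algorithm that stays on a submanifold $\mathcal M$ of a Euclidean space must repair each tangent step $x+u$. Absil and Malick [1] developed a general theory of such repairs. Its basic case is the *orthographic retraction*
$$R(x,u)=x+u+v(x,u),\qquad v(x,u)\in \mathrm N_{\mathcal M}(x),\tag{1.1}$$
which is of second order and is inverted by the orthogonal projection onto the tangent space. The same nonlinear equation is solved at each step of the SHAKE integrator [17] and of Monte Carlo methods on manifolds [20].

The examples of [1] behave very differently from one another. On the Stiefel manifold, (1.1) is a Riccati equation. On the orthogonal group, it requires a matrix square root. On fixed-rank matrices, it reduces to the Schur complement formula $B(\Sigma_0+A)^{-1}C$ [1, Prop. 4.11], so finitely many arithmetic operations give the exact answer. Later work has compared this formula with other low-rank retractions [2] and built retractions from iterative procedures on manifolds with no explicit projection [6]. We know of no earlier result that determines which manifolds admit such a formula.

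We show that, for hypersurfaces and for large-rank systems of homogeneous quadrics, a rational formula exists only when there is an underlying Jordan structure. The hypersurface result assumes no algebraicity, no symmetry and no bound on the degree. The algebra, and even the fact that $\mathcal M$ lies in a cone, are consequences of rationality.

The paper is organized as follows. Section 2 fixes the notation and shows that compact manifolds never have a rational orthographic retraction. Section 3 classifies hypersurfaces (Theorem 3.1), by way of a characterization of Jordan determinants among all complex polynomials (Theorem 3.4). Section 4 treats quadratic constraints in any codimension (Theorems 4.1 and 4.3). It yields explicit retractions on manifolds such as $\{PQ=0\}$ and $\{P^\top P=Q^\top Q\}$. Section 5 extends the Schur complement formula to the Tucker, tensor-train and hierarchical formats.

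Several ideas in the proofs come from elsewhere. Chaput [4] used the Hessian of $\log F$ as a linear map between dual varieties, in his proof of Zak's classification of Severi varieties [19]. Defining a product by the third derivative of $\log F$ goes back to Koecher [13]; see also [11]. Our vanishing argument for derivations resembles the prolongation arguments of Hwang and Mok [12]. The closest characterization of determinants known to us is through multiplicative Legendre transforms. It was proposed in [7] and established for cubics in [5]. Our hypothesis is different, and allows every degree and arbitrary singularities. The reconstruction formula in Section 5 is known from randomized tensor approximation [14, 3]; what we add is its identification with (1.1).

## 2. Rational retractions on submanifolds

### 2.1. Background and notation

Throughout, $\mathcal E$ is a Euclidean space and $\mathcal M\subset\mathcal E$ is a connected submanifold of class $C^2$, with $0<\dim\mathcal M<\dim\mathcal E$. Its tangent and normal spaces are $\mathrm T_{\mathcal M}(x)$ and $\mathrm N_{\mathcal M}(x)$. For small $u\in\mathrm T_{\mathcal M}(x)$, there is a unique small normal vector $v(x,u)$ for which (1.1) lies in $\mathcal M$ [1, Lemma 4.7]. The inner product is extended bilinearly to the complexification $\mathcal E_{\mathbb C}$.

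A polynomial $F$ is *affine along* a vector $n$ if $\partial_n^2F\equiv0$, that is, if $F(y+tn)=F(y)+t\,\partial_nF(y)$ for all $y$ and $t$.

*Duality.* The dual of an irreducible closed cone $X$ in a complex vector space is the Zariski closure of the union of its conormal spaces at smooth points. The dual of the dual is $X$ [10, Ch. 1].

*Jordan algebras.* A Jordan algebra is a commutative algebra in which the multiplications $L_a$ and $L_{a^2}$ commute for every $a$. We use the following standard facts on finite-dimensional complex Jordan algebras [8, 13, 15].

**(J1)** If the form $\operatorname{tr}L_{a\circ b}$ is nondegenerate, the algebra is a direct sum of simple ideals.

**(J2)** A simple algebra has an irreducible determinant, $\det$. Its elements of rank at most one form an irreducible spanning cone, preserved by every linear automorphism of $\{\det=0\}$, and $\det$ is affine along this cone. An idempotent $n$ with $\ker(L_n-I)=\mathbb Cn$ has rank one, and the tangent space of the cone at $n$ is the image of $L_n$. The dual of the cone, for the trace form, is $\{\det=0\}$.

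### 2.2. Rationality

**Definition 2.1.** The orthographic retraction of $\mathcal M$ is *rational* if, for each $x\in\mathcal M$, the map $u\mapsto R(x,u)$ agrees near $0$ with a rational map that is regular at $0$.

Nothing is required of the dependence on $x$.

**Lemma 2.2.** *Suppose that $R$ is rational. Then $\mathcal M$ is analytic, and its Zariski closure $X\subset\mathcal E_{\mathbb C}$ is irreducible of dimension $\dim\mathcal M$. For each $x\in\mathcal M$, the orthogonal projection $\pi_x\colon X\to\mathrm T_{\mathcal M}(x)_{\mathbb C}$ is birational. Moreover, $\mathcal M$ is not compact.*

*Proof.* Near $x$, the manifold is the graph of the rational map $v(x,\cdot)$, so it is analytic. Being connected, it lies in the Zariski closure of this graph, which is therefore $X$. This proves the assertions on $X$ and $\pi_x$.

Since $v(x,\cdot)$ is regular at $0$, the fiber of $\pi_x$ through $x$ is $\{x\}$. Also, $\pi_x|_{\mathcal M}$ is a local diffeomorphism at $x$. If $\mathcal M$ were compact, this map into a vector space would have degree one modulo 2, which is impossible. □

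## 3. Hypersurfaces

### 3.1. Retractions from determinants

The *models* are the following Euclidean spaces, each with a polynomial $\Delta$. The squared norm of a matrix is the sum of the squares of the real coordinates of its entries.

| space | $\Delta$ | range |
|---|---|---|
| $\mathbb R$ | $x$ | |
| $\mathbb R^p\oplus\mathbb R^q$ | $\lVert a\rVert^2-\lVert b\rVert^2$ | $p,q\ge1$, $p+q\ge3$ |
| $\mathbb R^{r\times r}$ | determinant | $r\ge3$ |
| Hermitian $r\times r$ matrices over $\mathbb R$, $\mathbb C$ or $\mathbb H$ | determinant (Moore's, over $\mathbb H$) | $r\ge3$ |
| real skew-symmetric $2r\times2r$ matrices | Pfaffian | $r\ge3$ |
| Hermitian $3\times3$ matrices over the octonions or the split octonions | cubic determinant | |

The next statement is our main result. Its proof occupies Section 3.2.

**Theorem 3.1 (Classification of hypersurfaces).** *A connected $C^2$ hypersurface has a rational orthographic retraction if and only if it is congruent to an open subset of*
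$$\{\Delta=0,\ \nabla\Delta\ne0\}\times\mathbb R^k$$
*for one of the models and some $k\ge0$. In that case,*
$$R(x,u)=y-\frac{\Delta(y)}{\langle\nabla\Delta(y),n\rangle}\,n,\qquad y=x+u,\quad n=\nabla\Delta(x).\tag{3.1}$$

Thus, on a hypersurface, if the orthographic retraction is rational at all, one Newton step computes it exactly.

**Example 3.2 (Weighted norms).** Equip $\mathbb R^{r\times r}$, $r\ge2$, with an arbitrary inner product, and consider a connected open set of matrices of rank $r-1$. The last step of the proof below shows that $R$ is rational exactly when the inner product is the image of the Frobenius one under a linear automorphism of $\{\det=0\}$. By Frobenius's description of these automorphisms, this means
$$\langle A,B\rangle=\operatorname{trace}(A^\top PBQ)$$
with $P$ and $Q$ positive definite. □

### 3.2. Proof of the main result

We first work over $\mathbb C$, without an inner product. Let $F$ be an irreducible polynomial on a vector space $V$. Write $X=\{F=0\}$, and let $Y^*\subset V^*$ be the Zariski closure of
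$$\{\lambda\,dF(x):x\in X,\ \lambda\in\mathbb C\}.$$
This is an irreducible cone. Where $F\neq0$, put
$$f=-\log F,\qquad \varphi=dF/F,\qquad H=f''.$$
We regard $H(y)$ both as a bilinear form and as a map $V\to V^*$. Note that $D\varphi=-H$.

**Lemma 3.3.** *Let $Y\subset V$ be an irreducible closed cone that spans $V$ and along which $F$ is affine. Then $H(y)Y\subset Y^*$ whenever $F(y)\ne0$.*

*Proof.* Suppose that $n\in Y$ and $\partial_nF(y)\neq0$. The point $x=y-(F/\partial_nF)(y)\,n$ lies in $X$. Differentiating $F(y+tn)=F(y)+t\,\partial_nF(y)$ with respect to $y$ gives
$$dF(y+tn)=dF(y)+t\,d\partial_nF(y).$$
Hence
$$H(y)n=\frac{\partial_nF}{F^2}\Big(dF-\frac{F}{\partial_nF}\,d\partial_nF\Big)(y)=\frac{\partial_nF(y)}{F(y)^2}\,dF(x)\in Y^*.$$
Such pairs $(y,n)$ are dense, and $Y^*$ is closed. □

**Theorem 3.4 (A characterization of determinants).** *In the setting of Lemma 3.3, assume that $\det H\not\equiv0$. Then $\dim Y\le\dim Y^*$. If equality holds, then, after a translation, $F$ is a multiple of the determinant of a simple Jordan algebra structure on $V$, and $Y$ is its rank-one cone. If $F$ is real, the translation and the algebra can be chosen real.*

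*Proof.* The inequality follows from Lemma 3.3. Assume equality. Then $H(y)Y=Y^*$ whenever $F(y)\ne0$ and $H(y)$ is invertible. Fix such a point $y$ with $dF(y)\neq0$, choosing it real if $F$ is real. Unless stated otherwise, $H$, $\varphi$ and $f'''$ are evaluated at $y$.

Define a commutative product, and a vector $e$, by
$$H(a\circ b,c)=-\tfrac12f'''(a,b,c),\qquad H(e,\cdot)=\varphi.$$
Every multiplication $L_a$ is self-adjoint for $H$.

Let $\mathfrak g$ be the Lie algebra of linear vector fields tangent to $Y$. For $z$ near $y$, the map $H(y)^{-1}H(z)$ preserves $Y$. Differentiating at $z=y$ gives
$$L_a\in\mathfrak g\qquad\text{for all }a\in V.\tag{3.2}$$

*Step 1: idempotents.* Since $\partial_n^2F\equiv0$, the identity
$$H(n,n)=\varphi(n)^2\qquad(n\in Y)\tag{3.3}$$
holds at every point where $F\ne0$. Differentiating with respect to that point gives $f'''(n,n,a)=-2\varphi(n)H(n,a)$. Thus
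$$n\circ n=\varphi(n)\,n.\tag{3.4}$$
Now let $n$ be a smooth point of $Y$ with $\varphi(n)\ne0$. Such points are dense in $Y$, so they span $V$. Write $T=\mathrm T_nY$. Differentiating (3.4) along $Y$ gives
$$2\,n\circ w=\varphi(n)\,w+\varphi(w)\,n\qquad(w\in T).\tag{3.5}$$
Normalize $\varphi(n)=1$. By (3.5), $L_n$ acts on $T$ with eigenvalue $1$ on $\mathbb Cn$ and eigenvalue $\frac12$ on $T\cap\ker\varphi$. By (3.2), $L_na=L_an\in T$ for all $a$. It follows that
$$\operatorname{im}L_n=T,\qquad V=T\oplus\ker L_n,\qquad \operatorname{tr}L_n=\kappa:=\tfrac12(\dim Y+1).\tag{3.6}$$
The sum is $H$-orthogonal because $L_n$ is self-adjoint. In particular, $H$ is nondegenerate on $T$.

*Step 2: the unit and the vertex.* Differentiate (3.3) along the tangent vector $a\circ n$. This gives
$$H(n,a\circ n)=\varphi(n)\,\varphi(a\circ n).$$
By (3.4), the left side is $\varphi(n)H(a,n)$. The right side is $\varphi(n)H(e\circ a,n)$. Since the vectors $n$ span $V$, we obtain $e\circ a=a$.

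Now let $y$ vary, and differentiate $H(y)e(y)=\varphi(y)$. We find
$$De(y)[a]=-a+2\,a\circ e=a.$$
So $e(y)=y-y_0$ locally, for a constant $y_0$. Translate $y_0$ to the origin. The function $y\mapsto\varphi(y)(y)$ then has differential $\varphi(y)-H(y)y=0$, so it is constant. By Euler's identity, $F$ is homogeneous.

*Step 3: derivations.* Fix $y$ again, and let $D=[L_a,L_b]$. This operator belongs to $\mathfrak g$, is $H$-skew, and satisfies $De=0$. Therefore $\varphi\circ D=0$. Consider
$$C(v,w)=D(v\circ w)-Dv\circ w-v\circ Dw.$$
The trilinear form $H(C(v,w),z)$ is totally symmetric, and
$$C(v,\cdot)=[D,L_v]-L_{Dv}\in\mathfrak g.$$

For $n$ and $T$ as in Step 1, formulas (3.4) and (3.5) give
$$C(n,n)=-\varphi(Dn)\,n=0.$$
Differentiating along $Y$ yields $C(n,w)=0$ for $w\in T$. For arbitrary $v$, the vector $C(v,n)$ lies in $T$, and it is orthogonal to $T$ because
$$H(C(v,n),w)=H(C(n,w),v)=0\qquad(w\in T).$$
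As $H$ is nondegenerate on $T$, we get $C(v,n)=0$. Hence $C=0$, and $D$ is a derivation.

*Step 4: the Jordan identity.* Expand $D(a^2)=2\,a\circ Da$ and view it as an identity in $b$. It reads
$$3L_aL_{a^2}=L_{a^3}+2L_a^3.$$
The right side is self-adjoint. Thus the product of the self-adjoint operators $L_a$ and $L_{a^2}$ is self-adjoint, and they commute. So $V$ is a Jordan algebra.

*Step 5: identification of $F$.* By (3.6) and linearity, $\operatorname{tr}L_a=\kappa\,\varphi(a)$. Hence
$$\operatorname{tr}L_{a\circ b}=\kappa\,H(a,b)$$
is nondegenerate, and (J1) applies.

Each idempotent $n$ of Step 1 has a one-dimensional $1$-eigenspace, so it lies in a single simple ideal. Since $Y$ is irreducible and spans $V$, the algebra is simple. By (J2) and (3.6), $Y$ is contained in the rank-one cone and has the same dimension. The two cones therefore coincide.

Finally, $X$ is a cone by Step 2, so it is the dual of $Y^*=HY$. In other words, it is the dual of $Y$ for the trace form. By (J2), $X=\{\det=0\}$. Both $F$ and $\det$ are irreducible, so they are proportional. □

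It remains to verify the hypotheses of Theorem 3.4 for a rational retraction. Positivity of the inner product supplies the nondegeneracy of $H$.

*Proof of Theorem 3.1.* In each model, $\nabla\Delta(x)$ has Jordan rank one at a regular zero $x$. Indeed, it is the adjugate of $x$, up to a scalar and an automorphism of the model such as transposition. By (J2), $\Delta$ is affine along this vector. Solving $\Delta(y+tn)=0$ gives (3.1), whose denominator is $\|n\|^2$ at $u=0$.

Conversely, assume that $R$ is rational. By Lemma 2.2, $\mathcal M$ is Zariski dense in a hypersurface $X=\{F=0\}$, where $F$ is real and irreducible over $\mathbb C$.

*Normal directions are affine.* Fix $x\in\mathcal M$ and a nonzero normal vector $n$. Write
$$v(x,u)=-\frac{a(u)}{b(u)}\,n$$
in lowest terms, with $b(0)\ne0$. In the coordinates $x+u+tn$, the irreducible polynomial $b(u)t+a(u)$ vanishes on $X$. It is thus a multiple of $F$. Consequently $\nabla F(x)\ne0$, and $F$ is affine along $\nabla F(x)$.

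Identify $\mathcal E_{\mathbb C}$ with its dual and put $Y=Y^*$. By density, $F$ is affine along all of $Y$.

If $w\perp Y$, then $\partial_wF$ vanishes on $X$. Its degree is smaller than that of $F$, so it vanishes identically. Splitting off a Euclidean factor, we may therefore assume that $Y$ spans $\mathcal E_{\mathbb C}$.

*The Hessian is invertible.* Choose a generic $x\in\mathcal M$. Then $n=\nabla F(x)$ is a smooth point of $Y$, and $\mathrm T_nY$ is the image of the differential of $(\lambda,x)\mapsto\lambda\nabla F(x)$. Thus
$$\mathrm T_nY=\mathbb Cn\oplus(\operatorname{im}S)_{\mathbb C},$$
where $S$ is the compression of $\nabla^2F(x)$ to $\mathrm T_{\mathcal M}(x)$.

Differentiating $\partial_n^2F\equiv0$ along $Y$ gives $\partial_n\partial_wF\equiv0$ for $w\in\mathrm T_nY$. So $\partial_wF$ and its derivatives are constant in the direction $n$. At $y=x+n$ we have $F(y)=\|n\|^2$, and for $w,w'\in\operatorname{im}S$,
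$$H(y)(n,n)=1,\qquad H(y)(n,w)=0,\qquad H(y)(w,w')=-\frac{\langle Sw,w'\rangle}{\|n\|^2}.$$
A real symmetric operator is nondegenerate on its image. Hence $H(y)$ is injective on $\mathrm T_nY$. By Lemma 3.3, $H(y)Y$ is then a dense subset of $Y$. Since $Y$ spans the space, $H(y)$ is invertible.

*The polynomial is a model.* Theorem 3.4 now applies, with equality. After a translation, $F$ is a multiple of the determinant of a real Jordan algebra with simple complexification.

Up to linear equivalence and a constant factor, the determinants of these algebras are the polynomials in the table and three further families [15]:

- definite quadratic forms;
- the reduced norm on quaternionic square matrices;
- the reduced norm on quaternionic skew-Hermitian matrices.

These three families do not change sign. Our $F$ does, because it has a regular real zero. So $X$ is linearly equivalent to a model.

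*The inner product is the standard one.* Let $G$ be the group of real linear automorphisms of $X$. Each $g\in G$ preserves the rank-one cone $Y$, by (J2). Since $X$ is the Euclidean dual of $Y$, the map $g^{-\top}$ preserves $X$. Thus $G$ is closed under transposition. The same argument applies to the standard inner product of the model.

The Lie algebra of $G$ contains all the $L_a$, so it acts absolutely irreducibly, and its center consists of scalars. Each of the two inner products defines a Cartan involution $\xi\mapsto-\xi^\top$ of its semisimple part. Cartan involutions are conjugate under inner automorphisms; see [16].

After applying an element of $G$, the two inner products therefore define the same transposition on the Lie algebra. By Schur's lemma they are proportional. A dilation removes the constant and preserves $X$. □

## 4. Quadratic constraints

### 4.1. Retractions from Jordan triple systems

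A *normally linear system* for $\mathcal M$ is a family of polynomials that vanish on $\mathcal M$, whose gradients span the normal space at each point, and that are affine along every normal vector of $\mathcal M$. Such a system makes (1.1) a linear equation in $v$, so $R$ is rational.

A linear space $\mathcal Z$ of symmetric operators is a *Jordan triple system* if $ABA\in\mathcal Z$ for all $A,B\in\mathcal Z$. The *null cone* of $\mathcal Z$ is
$$\mathcal C(\mathcal Z)=\{x:\ x^\top Ax=0\text{ for all }A\in\mathcal Z\}.$$
A point $x$ of this cone is *regular* if, near $x$, the cone is a submanifold whose normal space at each point $x'$ is $\mathcal Zx'$.

**Theorem 4.1 (Normally linear quadrics).** *A connected submanifold has a normally linear system of polynomials of degree at most two if and only if, for a suitable origin in its affine hull, it is an open set of regular points of the null cone of a Jordan triple system on that hull.*

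*In that case, choose $A_1,\dots,A_c\in\mathcal Z$ such that the vectors $A_jx$ form a basis of $\mathcal Zx$. Then $R(x,u)=y+\sum_kz_kA_kx$, where $y=x+u$ and*
$$2\sum_k(y^\top A_jA_kx)\,z_k=-y^\top A_jy,\qquad j=1,\dots,c.\tag{4.1}$$

*Proof.* Passing to the affine hull only adds or removes linear equations. So assume that $\mathcal M$ affinely spans $\mathcal E$.

The condition is sufficient. For $n=Ax$ and $B\in\mathcal Z$, we have $n^\top Bn=x^\top ABAx=0$. This gives normal linearity and (4.1). At $u=0$, the matrix of (4.1) is twice a Gram matrix, so it is invertible.

The condition is necessary. Let $\mathcal Q$ be the space of all polynomials
$$F=x^\top A_Fx+2b_F^\top x+\gamma_F$$
that vanish on $\mathcal M$ and are affine along its normal vectors. Since no nonzero affine function vanishes on $\mathcal M$, the operator $A_F$ determines $F$. Put $\mathcal Z=\{A_F:F\in\mathcal Q\}$ and $g_F=A_Fx+b_F$.

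*Closure under the triple product.* At $x\in\mathcal M$, the normal vectors are the vectors $g_K(x)$ with $K\in\mathcal Q$. By polarization,
$$g_G^\top A_Fg_K=0\quad\text{on }\mathcal M,\qquad F,G,K\in\mathcal Q.\tag{4.2}$$
Hence $k=A_Fg_K$ and $A_Fg_G$ are tangent vectors.

Differentiate (4.2), with $G=K$, along a tangent vector $w$. This gives $w^\top A_Kk=0$. Next, differentiate (4.2), for general $G$, along $k$:
$$k^\top A_Gk+(A_Fg_G)^\top A_Kk=0.$$
The second term vanishes by the previous identity. Thus $n^\top A_FA_GA_Fn=0$ for every normal vector $n$.

The polynomial $g_F^\top A_Gg_F$ vanishes on $\mathcal M$ by (4.2), and its quadratic part is $A_FA_GA_F$. It therefore belongs to $\mathcal Q$. So $\mathcal Z$ is a Jordan triple system.

*A common vertex.* Write $b(A_F)=b_F$. Polarizing $g_F^\top A_Gg_F$ in $F$ and comparing linear terms gives
$$b(ABC+CBA)=AB\,b(C)+CB\,b(A).\tag{4.3}$$
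Let $(A_i)$ be a basis of $\mathcal Z$ that is orthonormal for the trace inner product. Move the origin to a minimizer of $\sum_i\|A_ix+b(A_i)\|^2$. Then $\sum_iA_ib(A_i)=0$.

On $\mathcal Z$, the adjoint of $C\mapsto ABC+CBA$ is $C\mapsto BAC+CAB$. Therefore
$$\sum_iA_i\,b(ABA_i+A_iBA)=\sum_i(BAA_i+A_iAB)\,b(A_i).$$
Substituting (4.3) and cancelling leaves
$$\Big(\sum_iA_i^2\Big)B\,b(A)=0.$$
So every element of $\mathcal Z$ annihilates $B\,b(A)$. In particular $B^2b(A)=0$, and hence $B\,b(A)=0$.

It follows that $g_F^\top A_Fg_F=x^\top A_F^3x$. The cubes span $\mathcal Z$, since a matrix $C\in\mathcal Z$ orthogonal to them satisfies $\operatorname{trace}C^4=0$. Thus every member of $\mathcal Q$ is a quadratic form.

We conclude that $\mathcal M\subset\mathcal C(\mathcal Z)$ and $\mathrm N_{\mathcal M}(x)=\mathcal Zx$. By the implicit function theorem, the two sets agree near each point of $\mathcal M$. □

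**Example 4.2.** Each of the following families is a Jordan triple system.

(a) *Balanced factorizations.* The operators $(P,Q)\mapsto(PS,-QS)$, with $S$ symmetric, have null cone $\{P^\top P=Q^\top Q\}$. Suppose that $P$ has full column rank, and let $(\tilde P,\tilde Q)$ be the result of the tangent step. The retraction is $(\tilde P+PS,\tilde Q-QS)$, where
$$KS+SK^\top=\tilde Q^\top\tilde Q-\tilde P^\top\tilde P,\qquad K=\tilde P^\top P+\tilde Q^\top Q.$$
A Lyapunov equation replaces the Riccati equation of the Stiefel manifold.

(b) *Complexes.* The operators $(P,Q)\mapsto(ZQ^\top,P^\top Z)$ have null cone $\{PQ=0\}$. At regular points, (4.1) is a Sylvester equation.

(c) *Clifford systems.* Suppose that symmetric matrices satisfy $P_iP_j+P_jP_i=2\delta_{ij}I$. Their span is a Jordan triple system, and every nonzero point of its null cone is regular. This cone lies over a focal manifold of Ferus, Karcher and Münzner [9], which in many cases is not homogeneous. □

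### 4.2. Rationality for constraints of large rank

In higher codimension, a retraction could be rational although the given equations are not normally linear. The next result excludes this for homogeneous quadrics of large rank.

**Theorem 4.3 (Rationality forces the triple product).** *Let $A_1,\dots,A_c$ be linearly independent real symmetric matrices with span $\mathcal Z$. Assume that every nonzero matrix in the complex span of the $A_j$, and every nonzero matrix in the complex span of the products $A_jA_k$, has rank greater than $2c^2+2c$. Let $\mathcal M$ be a nonempty connected open subset of*
$$\{x\in\mathcal C(\mathcal Z):\ A_1x,\dots,A_cx\text{ are linearly independent}\}.$$
*Then the orthographic retraction of $\mathcal M$ is rational if and only if $\mathcal Z$ is a Jordan triple system.*

For instance, the rank assumption holds for any independent constraints $\operatorname{trace}(W^\top A_jW)=0$ on matrices $W$ with more than $2c^2+2c$ columns.

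The proof rests on a variational lemma. It produces a second solution of the retraction equation at a point where the first solution is nondegenerate.

**Lemma 4.4.** *Let $\mathcal L$ be a complex linear space of $c\times c$ matrices that contains $I$ and is closed under conjugate transposition. Let $z\mapsto M_z$ be a linear map $\mathbb C^c\to\mathcal L$ with $M_zz'=M_{z'}z$. Put $q(z)=M_zz$. If $q\not\equiv0$, there are $z\ne0$ and an invertible $L\in\mathcal L$ such that $Lz+q(z)=0$.*

*Proof.* The function $h(z)=\operatorname{Re}(z^*q(z))$ is odd. It is not identically zero, since its two summands have different bidegrees in $(z,\bar z)$. Let $z$ maximize $h$ on the unit sphere. The optimality condition is
$$q(z)+2M_z^*z=\lambda z,\qquad\lambda=3h(z)>0.$$
Since $q(z)=M_zz$, this can be rewritten as
$$3q(z)=\big(\lambda I+2(M_z-M_z^*)\big)z.$$
The matrix on the right belongs to $\mathcal L$. It is invertible, being a positive scalar plus a skew-Hermitian matrix. Take $L$ to be $-\frac13$ times this matrix. □

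*Proof of Theorem 4.3.* Sufficiency follows from Theorem 4.1. For necessity, let $F_j(y)=y^\top A_jy$, and let $X$ be the complex zero set of $F=(F_1,\dots,F_c)$. We first record three consequences of the rank assumption.

(i) *The equations generate a prime ideal.* The set where their gradients are dependent is a union of kernels parametrized by $\mathbb P^{c-1}$. Its codimension exceeds $2c^2+c+1$, hence exceeds $c+2$. Thus $X$ is a reduced complete intersection, nonsingular in codimension one. It is normal by Serre's criterion and connected because it is a cone. So it is irreducible, and $\mathcal M$ is Zariski dense in it.

(ii) *$X$ meets every affine subspace $\Lambda$ of codimension at most $c^2$.* On the direction space of $\Lambda$, every nontrivial combination of the forms has rank greater than $2c$. Their gradients are therefore independent outside a set of codimension greater than $c$. So their common zero set has codimension exactly $c$.

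In the projective closure of $\Lambda$, the equations define a set of dimension at least $\dim\Lambda-c$. Its part at infinity has dimension $\dim\Lambda-c-1$. Hence there is a finite solution.

(iii) *For generic $x\in\mathcal M$, the relation $\sum t_{jk}A_jA_kx=0$ implies $\sum t_{jk}A_jA_k=0$.* Indeed, the kernels of the nonzero matrices of this form fill a set of codimension greater than $c$.

Fix $x$ as in (iii), and change the basis of $\mathcal Z$ so that the vectors $A_jx$ are orthonormal. Define
$$n(z)=\sum_kz_kA_kx,\qquad L(y)_{jk}=2y^\top A_jA_kx,\qquad M_z=\tfrac12L(n(z)).$$
Then $M_zz'=M_{z'}z$ and
$$F(y+n(z))=F(y)+L(y)z+q(z),\qquad q(z)=M_zz.\tag{4.4}$$

Let $\mathcal L=L(\mathcal E_{\mathbb C})$. It contains $L(x)=2I$. By (iii), it is the annihilator of
$$\Big\{t:\sum t_{jk}A_jA_k=0\Big\}.$$
This space of relations is closed under conjugation and under transposition, so $\mathcal L$ is as well.

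Suppose that $q\not\equiv0$, and take $L$ and $z$ from Lemma 4.4. By (ii), there is $y\in X$ with $L(y)=L$. By (4.4), the fiber of $\pi_x$ through $y$ also contains $y+n(z)\neq y$. Since $L$ is invertible, $y$ is isolated in this fiber.

But $\pi_x$ is birational by Lemma 2.2. By Zariski's main theorem, a fiber of a birational morphism to a smooth variety that has an isolated point consists of that point alone. This contradiction shows that $q\equiv0$.

We have proved that $x^\top ABAx=0$ for all $A,B\in\mathcal Z$ and generic $x\in\mathcal M$. By (i), this quadratic form belongs to the ideal generated by the $F_j$. Hence $ABA\in\mathcal Z$. □

## 5. Orthographic retraction on tree tensor manifolds

The Schur complement formula can also be nested. This gives further rational examples, of arbitrarily high codimension.

Let $\mathcal E=\mathbb R^{n_1}\otimes\dots\otimes\mathbb R^{n_p}$. Fix a rooted tree whose nodes are subsets $\alpha$ of $\{1,\dots,p\}$. The root is the whole set, the leaves are the singletons, and the children of a node partition it. Write $z_{(\alpha)}$ for the flattening of a tensor $z$ with row indices in $\alpha$.

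Let $\mathcal M$ be a connected component of the manifold of tensors with prescribed ranks $\operatorname{rank}z_{(\alpha)}=r_\alpha$ at the nonroot nodes [18]. The Tucker, tensor-train and hierarchical formats are of this kind.

Fix $x\in\mathcal M$. For a nonroot node $\alpha$, let the columns of $U_\alpha$ and $W_\alpha$ be orthonormal bases of the column and row spaces of $x_{(\alpha)}$. At the root, put $W_\alpha=1$.

Put $B_\alpha=I$ at a leaf, and $B_\alpha=\bigotimes_\beta U_\beta$ otherwise, where $\beta$ runs over the children of $\alpha$. For any tensor $y$, define
$$C_\alpha(y)=B_\alpha^\top y_{(\alpha)}W_\alpha,\qquad G_\alpha(y)=U_\alpha^\top y_{(\alpha)}W_\alpha,$$
the second matrix being defined only at nonroot nodes. Starting from the leaves, set
$$Z_\alpha=C_\alpha\ \text{ at a leaf},\qquad Z_\alpha=\Big(\bigotimes_\beta Z_\beta G_\beta^{-1}\Big)C_\alpha\ \text{ otherwise}.\tag{5.1}$$

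**Proposition 5.1 (Tree tensor manifolds).** *For small $u\in\mathrm T_{\mathcal M}(x)$,*
$$R(x,u)=Z_{\mathrm{root}}(x+u).$$
*In particular, the orthographic retraction is rational.*

*Proof.* The matrices $G_\alpha(x)$ are invertible, so (5.1) is regular near $x$.

We first show that $Z_\alpha(z)=z_{(\alpha)}W_\alpha$ for $z\in\mathcal M$ near $x$. This is clear at the leaves. If it holds at a child $\beta$ of $\alpha$, then $Z_\beta G_\beta^{-1}U_\beta^\top$ is a projector onto the column space of $z_{(\beta)}$. The columns of $z_{(\alpha)}$ lie in the tensor product of these column spaces, so the claim holds at $\alpha$. At the root, it reads $Z_{\mathrm{root}}(z)=z$.

Next, consider a perturbation $\delta$ with $\delta_{(\alpha)}=B_\alpha\Gamma W_\alpha^\top$, where $\Gamma$ is arbitrary. At proper descendants of $\alpha$, the column spaces of $x+\delta$ lie in those of $x$. Moreover, $x+\delta$ is obtained from $x$ by a linear map acting on the modes in $\alpha$, so no other prescribed rank increases. Thus $x+\delta\in\mathcal M$ for small $\Gamma$, and every such $\delta$ is tangent.

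It follows that each $C_\alpha$ vanishes on $\mathrm N_{\mathcal M}(x)$. So does each $G_\alpha$, because the range of $U_\alpha$ lies in that of $B_\alpha$. Taking $z=R(x,u)$, we obtain
$$z=Z_{\mathrm{root}}(z)=Z_{\mathrm{root}}(x+u).\qquad\square$$

Once the bases at $x$ are known, (5.1) needs only contractions and one $r_\alpha\times r_\alpha$ inverse per edge. For matrices, it reduces to $yV(U^\top yV)^{-1}U^\top y$, which is [1, Prop. 4.11].

Theorems 3.1, 4.1 and 4.3 do not cover arbitrary equations in higher codimension. Any general classification would have to include both the nested examples of this section and the inhomogeneous cones of Example 4.2(c). We leave that problem open.
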